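# Optimal Estimation of Linear Functionals from Indirect Noisy Data: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathé and Pereverzev determined the best order of accuracy for estimating a linear functional from indirect observations in Gaussian white noise, and showed that a data functional of Tikhonov type attains it. We give a short, self-contained proof. The Riesz representer of the functional in a suitable inner product yields the method, its exact error, and a pair of solutions which no method can tell apart reliably. The same argument covers finite designs and information complexity. It also shows that designs of any positive approximation power reach the optimal accuracy with the least possible order of observations, which answers a question left open by Mathé and Pereverzev.

*Key Words:* inverse problems; linear functionals; Hilbert scales; Gaussian white noise; discretization; information complexity.

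## 1. INTRODUCTION

Let $A$ be a linear operator in a real Hilbert space $X$, and suppose that an unknown element $x$ is accessible only through

$$y_\delta=Ax+\delta\xi, \tag{1}$$

where $\xi$ is Gaussian white noise and $\delta>0$ is known. If a single number $\langle f,x\rangle$ is wanted, one need not reconstruct $x$. The data-functional strategy of Anderssen [1] uses an estimate $\langle z,y_\delta\rangle$, with $z$ computed before the data arrive. Applying $f$ to a regularized solution is the alternative, studied for white noise by Goldenshluger and Pereverzev [7].

**Problem 1.A.** How accurately can $\langle f,x\rangle$ be estimated from (1), and which $z$ achieves this accuracy?

The answer is the main theorem of Mathé and Pereverzev [11, Theorem 3.1]. Their upper bound combines Natterer's description [12] of the ranges of fractional operator powers with spectral estimates of bias and variance. Their lower bound combines Donoho's minimax theorem [4] with the known order of a modulus of continuity.

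Parts of this theory have shorter treatments. Foucart and Paouris [6] streamline Donoho's argument for finitely many observations, by passing through deterministic noise and Smolyak's theorem on the optimality of linear methods. For bounded noise, a brief variational analysis of Tikhonov regularization is due to Cheng and Yamamoto [3]; see Egger and Hofmann [5, Theorems 1.1 and 1.2]. It compares residuals $\|Ax-y_\delta\|$, which are infinite under white noise.

The proof in Section 3 needs no range identity, no spectral estimate of a regularization method, and no minimax or separation theorem. It uses the Riesz representation theorem, Hölder's inequality, and the shift of one normal variable. These tools are classical in this subject (see Remark 3.1). Our contribution is an arrangement in which they give the whole theorem, with bias and variance never estimated separately.

Often only finitely many observations

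$$y_{\delta,i}=\langle y_\delta,\varphi_i\rangle,\qquad i=1,\dots,n, \tag{2}$$

are available. The orthonormal system $\Phi=\{\varphi_1,\dots,\varphi_n\}$, the *design*, does not depend on $f$.

**Problem 1.B.** How large must a design of a given type be to retain the optimal accuracy?

**Problem 1.C.** How small can any design with this property be?

Sections 4 and 5 derive the answers of [11] from the same argument. For Problem 1.B we obtain more than was stated there: the required size does not grow when the approximation power of the design is lowered.

## 2. SETUP

We keep the setting of [11]. Let $\{X^\lambda\}_{\lambda\in\mathbb R}$ be the Hilbert scale generated by a strictly positive self-adjoint operator $L$ in $X=X^0$, with $\langle u,v\rangle_\lambda=\langle L^\lambda u,L^\lambda v\rangle$. The unit ball of $X^\lambda$ is $U^\lambda$, and $\langle\cdot,\cdot\rangle$ also denotes the duality between $X^{-\lambda}$ and $X^\lambda$.

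The scale is normalized by requiring that the $k$th approximation number of the embedding $X^\lambda\to X$, $\lambda>0$, has order $k^{-\lambda}$. These numbers are the singular values of $L^{-\lambda}$. So the requirement says that $X$ has an orthonormal basis $(v_k)$ with

$$Lv_k=\ell_kv_k,\qquad 0<\ell_1\le\ell_2\le\cdots,\qquad \ell_k\asymp k. \tag{3}$$

Images under $A$ are measured in a second scale $\{Y^\lambda\}$, normalized in the same way, with $Y^0=X$. We assume that there are $a\ge0$ and $d,D>0$ such that

$$d\|x\|_{\lambda-a}\le\|Ax\|_\lambda\le D\|x\|_{\lambda-a},\qquad x\in X^{\lambda-a},\quad\lambda\in\mathbb R. \tag{4}$$

Section 3 uses only the case $\lambda=0$.

The solution lies in $U^\mu$ and the functional in $U^\nu$, where $\mu>0$ and $-\mu\le\nu\le a$. We put

$$\theta:=\frac{\mu+\nu}{\mu+a}\in[0,1].$$

Hölder's inequality, applied to the sum $\|x\|_r^2=\sum_k\ell_k^{2r}\langle x,v_k\rangle^2$, gives the interpolation inequality

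$$\|x\|_r\le\|x\|_{-a}^{(\mu-r)/(\mu+a)},\qquad x\in U^\mu,\quad -a\le r\le\mu. \tag{5}$$

The noise is a centered Gaussian family $(\langle g,\xi\rangle)_{g\in X}$ with $\mathbb E\langle g,\xi\rangle\langle h,\xi\rangle=\langle g,h\rangle$. A *method* is any measurable real function $S$ of the data, and its error is

$$e_\mu(f,S,\delta):=\sup_{x\in U^\mu}\bigl(\mathbb E|\langle f,x\rangle-S(y_\delta)|^2\bigr)^{1/2}.$$

For $S(y_\delta)=\langle z,y_\delta\rangle$ we write $e_\mu(f,z,\delta)$. Throughout, $0<\delta\le1$. The letter $c$ stands for positive constants independent of $\delta$, $n$, $k$, $f$ and $x$.

## 3. THE OPTIMAL STRATEGY FOR COMPLETE DATA

Problem 1.A asks for the order of

$$\mathcal E_{\mu,\nu}(\delta):=\sup_{f\in U^\nu}\inf_S e_\mu(f,S,\delta).$$

**Theorem 3.1** (Mathé and Pereverzev). *Under (3) and (4) we have $\mathcal E_{\mu,\nu}(\delta)\asymp\delta^\theta$ as $\delta\to0$. This order is attained by the data functional*

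$$z=(\delta^2I+AL^{-2\mu}A^*)^{-1}AL^{-2\mu}f, \tag{6}$$

*which satisfies $e_\mu(f,z,\delta)\le(\delta/d)^\theta$ for every $f\in U^\nu$.*

For the proof we equip $X^\mu$ with a second inner product and its unit ball,

$$[u,v]:=\langle u,v\rangle_\mu+\delta^{-2}\langle Au,Av\rangle,\qquad K(A):=\{x\in X^\mu:[x,x]\le1\}.$$

Every $x\in K(A)$ satisfies $\|x\|_\mu\le1$ and $\|Ax\|\le\delta$.

**Proposition 3.1.** *Let $A$ be any bounded operator in $X$, let $f\in X^{-\mu}$, and let $z$ be given by (6). Then every method $S$ satisfies*

$$e_\mu(f,z,\delta)=\max_{x\in K(A)}\langle f,x\rangle\le2\,e_\mu(f,S,\delta).$$

*Proof.* The norm of $[\cdot,\cdot]$ is equivalent to $\|\cdot\|_\mu$. By the Riesz theorem there is $u\in X^\mu$ with $\langle f,x\rangle=[u,x]$ for all $x\in X^\mu$, and the maximum in question equals $[u,u]^{1/2}$.

The equation for $u$ reads $f=L^{2\mu}u+\delta^{-2}A^*Au$. Applying $AL^{-2\mu}$ to it and comparing with (6) shows that $z=\delta^{-2}Au$. Hence

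$$\langle f,x\rangle-\langle z,y_\delta\rangle=\langle u,x\rangle_\mu-\delta^{-1}\langle Au,\xi\rangle. \tag{7}$$

The supremum over $x\in U^\mu$ of the second moment of (7) is $\|u\|_\mu^2+\delta^{-2}\|Au\|^2=[u,u]$. This proves the equality.

For the inequality, let $F\ge0$ be measurable and $\|h\|\le1$. Then

$$\mathbb EF(\xi)=\mathbb E\bigl[F(\xi+h)\exp(-\langle h,\xi\rangle-\tfrac12\|h\|^2)\bigr]\le2\bigl(\mathbb EF(\xi+h)^2\bigr)^{1/2}. \tag{8}$$

The first step, trivial for $h=0$, is the substitution $t\mapsto t+\|h\|$ in the standard normal variable $t=\langle h/\|h\|,\xi\rangle$, which is independent of the noise orthogonal to $h$. The second step is the Cauchy–Schwarz inequality, since the exponential factor has second moment $\exp(\|h\|^2)<4$.

Now fix $x\in K(A)$. Apply (8) with $h=\pm Ax/\delta$ and $F_\pm(\xi)=|\langle f,\pm x\rangle-S(\delta\xi)|$. Here $\delta(\xi+h)$ is the observation for the solution $\pm x\in U^\mu$, so $\mathbb EF_\pm(\xi)\le2e_\mu(f,S,\delta)$. The triangle inequality gives

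$$2\langle f,x\rangle\le\mathbb EF_+(\xi)+\mathbb EF_-(\xi)\le4e_\mu(f,S,\delta).\qquad\square$$

*Proof of Theorem 3.1.* Put $\rho(A):=\sup_{x\in K(A)}\|x\|_{-\nu}$. Taking the supremum over $f\in U^\nu$ in Proposition 3.1 gives

$$\tfrac12\rho(A)\le\mathcal E_{\mu,\nu}(\delta)\le\sup_{f\in U^\nu}e_\mu(f,z,\delta)=\rho(A). \tag{9}$$

If $x\in K(A)$, then $\|x\|_{-a}\le\delta/d$ by (4). So $\rho(A)\le(\delta/d)^\theta$ by (5).

For the reverse bound, test with the basis vector $v_k$, where $k=\lceil\delta^{-1/(a+\mu)}\rceil\le2\delta^{-1/(a+\mu)}$. By (3) and (4),

$$[v_k,v_k]\le\ell_k^{2\mu}+D^2\delta^{-2}\ell_k^{-2a}\le ck^{2\mu}.$$

Therefore $\rho(A)\ge\ell_k^{-\nu}[v_k,v_k]^{-1/2}\ge ck^{-(\mu+\nu)}\ge c\delta^\theta$. $\square$

*Remark 3.1.* The content of Proposition 3.1 is known. That quadratic regularization gives the minimax linear estimate over a Hilbert ball, with an explicit risk, goes back to Speckman [14] and Li [10]. The near-optimality of linear methods, and its proof through a hardest one-dimensional subproblem, are due to Ibragimov and Khas'minskii [8] and Donoho [4], who treats general convex sets and obtains a better constant. Applying the Cauchy–Schwarz inequality to a likelihood ratio is the device of Chapman and Robbins [2]. The use of (5) is the usual interpolation step, as in [5, 12].

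The general theory can be avoided here because a single element $u$ does all the work. Its image $\delta^{-2}Au$ is the data functional, its length $[u,u]^{1/2}$ is the error, and for $f\neq0$ its normalized multiples $\pm u/[u,u]^{1/2}$ give the lower bound.

## 4. THE OPTIMAL STRATEGY FOR A PRESCRIBED DESIGN

Let $\Phi$ be a design and $Q$ the orthogonal projection onto its span. Define $\mathcal E_{\mu,\nu}(\Phi,\delta)$ like $\mathcal E_{\mu,\nu}(\delta)$, but admit only methods based on (2). Replacing $A$ by $QA$ in (6) gives the data functional of [11, Eq. (13)],

$$z_\Phi=(\delta^2I+QAL^{-2\mu}A^*Q)^{-1}QAL^{-2\mu}f.$$

The observations (2) are the same for $Ax+\delta\xi$ and for $QAx+\delta\xi$. Moreover, $z_\Phi$ has the form $\delta^{-2}QAu$, so it uses only these observations. Proposition 3.1 for the operator $QA$ therefore yields

$$\tfrac12\rho(QA)\le\mathcal E_{\mu,\nu}(\Phi,\delta)\le\sup_{f\in U^\nu}e_\mu(f,z_\Phi,\delta)=\rho(QA). \tag{10}$$

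Following [11], a sequence of designs $\Phi_n$ of size $n$, with projections $Q_n$, has *power* $s$ if for some $\kappa$

$$\|(I-Q_n)y\|\le\kappa n^{-s}\|y\|_s,\qquad y\in Y^s,\quad n\ge1. \tag{11}$$

**Theorem 4.1.** *Assume (3) and (4), and let $(\Phi_n)$ have power $s$ for some $0<s\le a+\mu$. Then*

$$\sup_{f\in U^\nu}e_\mu(f,z_{\Phi_n},\delta)\le c\bigl(\delta^\theta+n^{-(\mu+\nu)}\bigr).$$

*In particular, the optimal order $\delta^\theta$ is attained as soon as $n\ge c\,\delta^{-1/(a+\mu)}$.*

*Proof.* Let $0\ne x\in K(Q_nA)$ and put $t:=\|x\|_{-a}$. By (4), (11) and (5),

$$d\,t\le\|Q_nAx\|+\|(I-Q_n)Ax\|\le\delta+\kappa Dn^{-s}\|x\|_{s-a}\le\delta+\kappa Dn^{-s}t^{1-s/(a+\mu)}.$$

One of the last two summands is at least $d\,t/2$. Solving for $t$ in each case gives

$$t\le\max\bigl\{2\delta/d,\ (2\kappa D/d)^{(a+\mu)/s}\,n^{-(a+\mu)}\bigr\}. \tag{12}$$

Since $\|x\|_{-\nu}\le t^\theta$ by (5), the claim follows from (10). $\square$

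*Remark 4.1.* The case $s=a+\mu$ gives [11, Theorem 4.1]. For $s<a+\mu$, the size used in [11, Theorem 4.2 and Section 6] is

$$n\asymp\delta^{-(a+\mu+s)/(2s(a+\mu))},$$

and its sharpness is left open there. It is of strictly larger order than $\delta^{-1/(a+\mu)}$. Theorem 4.1 thus contains that result and shows that this size is not sharp.

Estimate (12) is an abstract sampling inequality. See Rieger, Schaback and Zwicknagl [13] for such inequalities, and Krebs, Louis and Wendland [9] for related error bounds in semi-discrete Tikhonov regularization.

**Example 1.** We revisit the histogram example of [11]. Let $A=I$ in $L^2(0,1)$, so that $a=0$. Take $v_k(\tau)=\sqrt2\sin(\pi k\tau)$ and $\ell_k=\pi k$ for both scales, and let $\mu\ge1$. Then $\|x\|_1=\|x'\|$ and $x(0)=0$ for $x\in X^1$.

The normalized indicator functions of $n$ equal bins have power $1$ by the Poincaré inequality. If $n\ge\delta^{-1/\mu}$, then (12) gives $\|x\|\le c\delta$ on $K(Q_n)$. For $\tau_0\in(0,1)$ it follows from (5) that

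$$x(\tau_0)^2\le2\|x\|\,\|x'\|\le2\|x\|^{2-1/\mu}\le c\,\delta^{2-1/\mu},\qquad x\in K(Q_n).$$

By Proposition 3.1, the value $x(\tau_0)$ is estimated with error at most $c\,\delta^{1-1/(2\mu)}$. The number of bins is of order $\delta^{-1/\mu}$, compared with $\delta^{-(\mu+1)/(2\mu)}$ in [11].

## 5. INFORMATION COMPLEXITY

For Problem 1.C, put

$$r_n(\delta):=\inf_{\operatorname{card}\Phi\le n}\mathcal E_{\mu,\nu}(\Phi,\delta),\qquad r(\delta):=\lim_{n\to\infty}r_n(\delta).$$

For fixed $C>1$, the information complexity is

$$\mathcal N(\delta):=\inf\{n\ge1:r_n(\delta)\le C\,r(\delta)\}.$$

Let $c_1,c_2,c_3$ be any positive constants such that, for small $\delta$,

$$c_1\delta^\theta\le\mathcal E_{\mu,\nu}(\delta)\le r_n(\delta)\le c_2\delta^\theta\qquad\text{whenever } n\ge c_3\delta^{-1/(a+\mu)}. \tag{13}$$

Such constants exist by Theorems 3.1 and 4.1, because the first $n$ eigenvectors of the generator of $\{Y^\lambda\}$ form designs of every positive power.

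**Theorem 5.1** (Mathé and Pereverzev). *Assume (3) and (4), and let $-\mu<\nu\le a$ and $C>c_2/c_1$. Then $\mathcal N(\delta)\asymp\delta^{-1/(a+\mu)}$ as $\delta\to0$.*

One more lower bound is needed. It is the standard dimension count behind the Gelfand numbers used in [11].

**Proposition 5.1.** *We have $r_n(\delta)\ge c\bigl(\delta^\theta+n^{-(\mu+\nu)}\bigr)$.*

*Proof.* Theorem 3.1 gives $r_n(\delta)\ge c\delta^\theta$. If $Q$ has rank at most $n$, then the span of $v_1,\dots,v_{n+1}$ contains an $x$ with $QAx=0$ and $\|x\|_\mu=1$. This $x$ lies in $K(QA)$, and

$$\|x\|_{-\nu}\ge\ell_{n+1}^{-(\mu+\nu)}\ge cn^{-(\mu+\nu)}.$$

By (10), $r_n(\delta)\ge cn^{-(\mu+\nu)}$. $\square$

*Proof of Theorem 5.1.* By (13), $c_1\delta^\theta\le r(\delta)\le c_2\delta^\theta$. Hence every $n\ge c_3\delta^{-1/(a+\mu)}$ satisfies $r_n(\delta)\le Cr(\delta)$.

Conversely, if $r_n(\delta)\le Cr(\delta)$, then $n^{-(\mu+\nu)}\le c\delta^\theta$ by Proposition 5.1. As $\mu+\nu>0$, this forces $n\ge c\delta^{-1/(a+\mu)}$. $\square$

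*Remark 5.1.* The restriction $\nu>-\mu$ is tacit in [11], and it is necessary. Let $\nu=-\mu$. The method $S=0$ has error at most $1$. On the other hand, the solutions $\pm x$ from the proof of Proposition 5.1 produce identical observations, while $f=L^{2\mu}x\in U^{-\mu}$ takes the values $\pm1$ on them. So $r_n(\delta)=1$ for all $n$, and $\mathcal N(\delta)=1$.

## 6. SUMMARY

Each of the three problems comes down to the radius, in $X^{-\nu}$, of the ellipsoid

$$\|x\|_\mu^2+\delta^{-2}\|QAx\|^2\le1,$$

with $Q=I$ for complete data. This radius is exactly the worst-case error of the Tikhonov data functional, and no method improves on it by more than a factor of two. Interpolation bounds it from above, and single test elements bound it from below.

The results for deterministic noise in [11, Section 6] follow as well. There the error is the supremum of $|\langle f,x\rangle-S(y_\delta)|$ over $x\in U^\mu$ and $\|\xi\|\le1$. By (7), the error of $z$ is at most

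$$\|u\|_\mu+\delta^{-1}\|Au\|\le\sqrt2\,[u,u]^{1/2}.$$

For $x\in K(A)$, the solutions $\pm x$ with noise $\xi=\mp Ax/\delta$ both give $y_\delta=0$. So every method has error at least $\max_{x\in K(A)}\langle f,x\rangle=[u,u]^{1/2}$. Thus (9) and (10) hold up to constant factors, and the orders in Theorems 3.1, 4.1 and 5.1 are unchanged.
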